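# Sharp rates for the curse of dimensionality in metric MDS

Claude

*Autonomous unpublished manuscript*

## Abstract

When all dissimilarities are nearly equal, two-dimensional metric multidimensional scaling (MDS) produces a disk whose density does not depend on the data. Damrich and Kobak (2026) showed that the squared energy distance between the embedding and this limit is $O(n^{-1}+\Delta)$, for $n$ points and a perturbation of root-mean-square size $\Delta\le1$. Here we prove that the exact worst-case order is $n^{-3/2}+\Delta^{12/7}$. The exponent $12/7$ comes from the rim of the disk and is attained by Euclidean data in which a small group of points is noisier than the rest. If every dissimilarity is perturbed by at most $\delta$, the exact order is $n^{-3/2}+\delta^2\log(1/\delta)$. Both upper bounds hold for global minimizers and, more generally, for every embedding that cannot be improved by relocating a single point.

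## 1 Introduction

Metric MDS (Kruskal, 1964) places $n$ objects in the plane so that their distances match given dissimilarities in the least-squares sense. High-dimensional noise makes these dissimilarities almost equal. For exactly equal dissimilarities and $n\to\infty$, the optimal embedding is a known distribution $\rho^*$ on a disk (Mattner, 1992; Buja et al., 1994).

Damrich and Kobak (2026) proved that finite embeddings of nearly equidistant data stay close to $\rho^*$. Their bound is linear in the size of the perturbation. We show that the convergence is faster and determine its exact rate.

Our results are:

1. an upper bound of order $n^{-3/2}+\Delta^{12/7}$ for arbitrary perturbations;
2. an upper bound of order $n^{-3/2}+\delta^2\log(1/\delta)$ for uniformly small perturbations;
3. Euclidean datasets that attain both bounds up to constant factors, jointly in the sample size and the noise level.

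## 2 Related Work

On the MDS side, the closest result is Proposition 2 of Damrich and Kobak (2026), restated in Eq. (2) below. We know of no other rate for this problem. We start from their identity between excess stress and energy distance. Arias-Castro and Vishwanath (2023) study the stability of stress minimization in a different regime, where the dissimilarities are close to the distances of a latent low-dimensional configuration.

On the side of interaction energies, Cañizo and Patacchini (2016) and Shu (2024) compare discrete and continuum minimizers for identical particles. Here each pair has its own interaction. Colasanto et al. (2026) show that the best $n$-point approximation of a two-dimensional Ahlfors regular measure has squared energy distance of order $n^{-3/2}$. They use bump functions and stratified sampling, and the analogous rate on spheres goes back to Alexander (1972) and Beck (1984). Although $\rho^*$ is not Ahlfors regular, both devices adapt to it, and we use them in Appendix C. The rate at $\Delta=0$ is therefore expected. The new part is the dependence on the perturbation, uniformly in $n$.

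Our upper bound uses the comparison between the Wasserstein distance and a negative Sobolev norm due to Peyre (2018). Our use of nearly convex test functions is inspired by the duality for weak transport costs (Gozlan et al., 2017).

## 3 Background

**Notation.** The dissimilarities are $D_{ij}=1+\varepsilon_{ij}$ for $i\ne j$, with $\varepsilon_{ij}=\varepsilon_{ji}$ and $\varepsilon_{ii}=0$. We put
$$\Delta^2=\frac{2}{n(n-1)}\sum_{i<j}\varepsilon_{ij}^2 .$$
An embedding $x_1,\dots,x_n\in\mathbb R^2$ has empirical measure $\mu=\frac1n\sum_i\delta_{x_i}$. It is *centered* if $\sum_i x_i=0$.

**Metric MDS.** The stress of an embedding is $\sum_{i<j}(|x_i-x_j|-D_{ij})^2$. We call an embedding *pointwise optimal* if moving any one point anywhere in the plane does not lower the stress. Every global minimizer is pointwise optimal.

**The limiting embedding.** Let $R=\pi/4$ and let $\mathbb D$ be the disk $|x|<R$. Mattner (1992) and Buja et al. (1994) proved that $S[\mu]=\iint(|x-y|-1)^2\,d\mu\,d\mu$ has a unique minimizer among centered probability measures, namely
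$$\rho^*(x)=\frac{2}{\pi^2\sqrt{R^2-|x|^2}}\,\mathbf 1_{\mathbb D}(x),\qquad S^*=S[\rho^*]=1-\frac{\pi^2}{12}.\tag{1}$$

**Energy distance.** For a signed measure $\alpha$ of total mass zero, let $\|\alpha\|_E^2=-\iint|x-y|\,d\alpha\,d\alpha$. The energy distance is $D_E(\mu,\nu)=\|\mu-\nu\|_E$ (Székely and Rizzo, 2013). For centered global minimizers, Damrich and Kobak (2026) proved
$$D_E^2(\mu,\rho^*)\le\frac{\pi^2}{24n}+2\sqrt{S^*}\,\Delta+2\Delta^2.\tag{2}$$

## 4 The exact rate of the curse of dimensionality

**Theorem 1 (Sharp perturbation bound).** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$.*

*(a) For any perturbation, every centered pointwise optimal embedding satisfies*
$$D_E^2(\mu,\rho^*)\le C\big(n^{-3/2}+\Delta^{12/7}\big).$$

*(b) For every $\Delta_0\in[0,1]$ there is a Euclidean distance matrix with $\Delta\le\Delta_0$ whose centered global minimizers all satisfy*
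$$D_E^2(\mu,\rho^*)\ge c\big(n^{-3/2}+\Delta_0^{12/7}\big).$$

We prove (a) in Appendix B and (b) in Appendix C. Informally, the exponent arises as follows. The layer of width $t$ along the rim carries mass of order $t^{1/2}$. Pushing it outward by $t$ takes a force of order $t^{3/2}$ per point and creates a squared energy distance of order $t^3$. The required perturbation has $\Delta^2\approx t^{1/2}t^3$, so $t^3\approx\Delta^{12/7}$.

The harder task is to show that no other perturbation does more. The perturbation acts on each point through a potential that is nearly affine at small scales. Optimality then makes the first variation of $S$ agree approximately, at the embedded points, with a nearly convex function lying below it. Such functions are regular enough to be controlled by the energy distance.

**Corollary 2 (High-dimensional noise).** *Take $n$ points in a fixed bounded set, append $N$ i.i.d. noise coordinates with variance $\sigma^2>0$ and finite fourth moment, and divide all distances by $\sqrt{2N\sigma^2}$. Centered global minimizers satisfy $\mathbb E\,D_E^2(\mu,\rho^*)=O(n^{-3/2}+N^{-6/7})$.*

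*Proof.* We have $|\varepsilon_{ij}|\le|D_{ij}^2-1|$, and $D_{ij}^2-1$ has mean and variance $O(1/N)$. Hence $\mathbb E\Delta^2=O(1/N)$. Apply Theorem 1(a) and Jensen's inequality. ∎

In this setting, Eq. (2) gives $O(n^{-1}+N^{-1/2})$.

> **Rate of the curse:** In the worst case, the metric MDS embedding differs from the limiting disk by $n^{-3/2}+\Delta^{12/7}$ in squared energy distance. A small group of noisier points, pushed just past the rim, attains this rate.

## 5 Uniformly small perturbations give a faster rate

The worst case in Theorem 1 concentrates the perturbation on a few points. An entrywise bound prevents this.

**Theorem 3 (Bounded perturbations).** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$ and $0<\delta\le1/2$.*

*(a) If all $|\varepsilon_{ij}|\le\delta$, every centered pointwise optimal embedding satisfies*
$$D_E^2(\mu,\rho^*)\le C\big(n^{-3/2}+\delta^2\log(1/\delta)\big).$$

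*(b) There is a Euclidean distance matrix with all $|\varepsilon_{ij}|\le\delta$ whose centered global minimizers all satisfy the reverse inequality with $c$ in place of $C$.*

The proofs are again in Appendices B and C. The example for (b) has two groups of comparable size with different noise levels. The logarithm comes from the interface between them.

## 6 Discussion

Theorems 1 and 3 determine how fast planar metric MDS approaches its data-independent limit in the worst case. Like Eq. (2), they describe the distribution of the embedded points and say nothing about which object lands where. We have not tracked the constants, so the explicit bound (2) may be numerically smaller for moderate $n$ and $\Delta$.

**Future work.** Gradient methods return local minima, which need not be pointwise optimal, and our proof does not cover them. It would also be useful to know the typical rate under random noise, which may be faster than the one in Corollary 2.

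## A Test functions for the energy distance

**Notation and standing assumptions.** We write $\rho=\rho^*$ and $\mu(f)=\int f\,d\mu$. All measures have compact support. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ may change from line to line. For a ball $B$, we write $jB$ for the concentric ball with $j$ times the radius.

### A.1 The excess stress

Let $U_\alpha(x)=\int|x-y|\,d\alpha(y)$, $U=U_\rho$ and $g(x)=2|x|^2-4U(x)+\pi^2/4$. The optimality conditions behind (1) say that $g$ is $C^1$, nonnegative and zero on $\mathbb D$ (Damrich and Kobak, 2026, proof of Theorem 1). For a probability measure $\mu$, define
$$\mathcal E(\mu)=2\|\mu-\rho\|_E^2+\mu(g).$$
Expanding the square in $S$ and using $\rho(U)=\pi^2/12$ gives
$$S[\mu]-S^*=\mathcal E(\mu)-2\Big|\int x\,d\mu\Big|^2.\tag{3}$$
For centered $\mu$, this is the stability identity of Damrich and Kobak.

We also need the growth of $g$ outside the disk. The integral of $\rho$ along any line meeting $\mathbb D$ is $2/\pi$. Polar coordinates around $x$ therefore give $\int|x-y|^{-1}d\rho(y)=\frac4\pi\arcsin(R/r)$ for $r=|x|>R$. Taking the Laplacian of $g$ yields $(rg')'=\frac{16}\pi r\arccos(R/r)$, with $g(R)=g'(R)=0$. Integrating twice,
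$$g(R+u)\asymp\min(u^{5/2},u^2)\qquad(u\ge0).\tag{4}$$

### A.2 A dual seminorm

For a smooth, compactly supported vector field $V$, put
$$\langle V\rangle^2=\sum_{j=1}^2\int_{\mathbb R}\frac{\|V_j(\cdot+h\mathbf e_j)-V_j\|_2^2}{h^2}\,dh\asymp\sum_{j=1}^2\int|\xi_j||\hat V_j(\xi)|^2d\xi .$$
For $f\in C_c^\infty$, let $[f]=\langle\nabla f\rangle$, so that $[f]^2\asymp\int|\xi|^3|\hat f|^2$. Recall that $\|\alpha\|_E^2$ is a constant multiple of $\int|\xi|^{-3}|\hat\alpha|^2$ (Székely and Rizzo, 2013). We use three properties.

- **(P1)** $|\alpha(f)|\lesssim[f]\,\|\alpha\|_E$.
- **(P2)** $\langle V\rangle^2\lesssim\|V\|_2\|\nabla V\|_2$. In particular, a standard bump of height one has $[f]\lesssim r^{-1/2}$ on a ball of radius $r$, and $[f]\lesssim r^{-1}$ on a ring of width $r$ and radius of order one.
- **(P3)** If the supports of the $V_k$ have bounded overlap, then $\langle\sum_kV_k\rangle^2\lesssim\sum_k\langle V_k\rangle^2$.

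The first two follow from Cauchy–Schwarz in Fourier space. The third holds because, for each $x$ and $h$, only boundedly many $V_k$ are nonzero at $x$ or $x+h\mathbf e_j$.

**Lemma 4 (Boundary layer).** *Let $0<t\le1/100$ and $d(x)=t+\big||x|-R\big|$. If $\mathcal E(\mu)\lesssim t^3$, then*
$$\int_{|x|\ge R-2t}d(x)^2\,d\mu\lesssim t^{5/2}.$$

*Proof.* Testing $\mu-\rho$ against a ring bump gives $\mu(R-2t\le|x|\le R+t)\lesssim t^{1/2}+t^{-1}t^{3/2}$. On this ring, $d\le3t$. For $|x|>R+t$, Eq. (4) gives $d^2\lesssim t^{-1/2}g$, and $\mu(g)\lesssim t^3$. ∎

### A.3 Nearly convex functions

**Definition 5.** A locally Lipschitz function $\Psi$ on $\mathbb R^2$ belongs to $\mathcal C(K,\epsilon)$ if its restriction to every line, parametrized by arc length, satisfies
$$\Psi'(b)-\Psi'(a)\ge-K(b-a)-\epsilon$$
for all $a<b$ outside a null set of the line.

Convex functions lie in $\mathcal C(0,0)$, and $-|\cdot-x|$ lies in $\mathcal C(0,2)$. Integrating the definition gives
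$$\Psi'(a)-\tfrac K2(b-a)-\epsilon\le\frac{\Psi(b)-\Psi(a)}{b-a}\le\Psi'(b)+\tfrac K2(b-a)+\epsilon.\tag{5}$$
Both inequalities pass to a finite maximum: use a function attaining the maximum at $a$ for the first, and at $b$ for the second. Hence a finite maximum of functions in $\mathcal C(K,\epsilon)$ lies in $\mathcal C(K,2\epsilon)$.

Let $\phi_r$ be a standard radial mollifier supported in $B(0,r)$.

**Lemma 6 (Smoothing).** *Let $B$ be a ball of radius $s$. Let $\chi\in C_c^\infty(B)$ satisfy $0\le\chi\le1$ and $|\nabla^j\chi|\lesssim s^{-j}$ for $j=1,2$. Let $\Psi\in\mathcal C(K,\epsilon)$ with*
$$Ks+\epsilon+s^{-1}\sup_B|\Psi|+\operatorname{Lip}_B\Psi\lesssim M.$$
*For $0<r\le s$, the functions $f=\chi\Psi$ and $f_r=f*\phi_r$ satisfy:*

*(i) $-C(Mr^2/s+\epsilon r)\le f_r-f\le C\epsilon r+w$, where $0\le w\lesssim Mr$ and $\int w\,dx\lesssim Msr^2$;*

*(ii) $[f_r]\lesssim M\sqrt{s\log(2s/r)}+\epsilon s\,r^{-1/2}$.*

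*Proof.* On a line, $f'=\chi'\Psi+\chi\Psi'$. The first summand is $CM/s$-Lipschitz. For $a<b$ in $B$, the increment of the second is
$$\chi(b)\big(\Psi'(b)-\Psi'(a)\big)+\big(\chi(b)-\chi(a)\big)\Psi'(a)\ge-\epsilon-CM(b-a)/s .$$
If one of the two points lies outside $B$, then $\chi\lesssim(b-a)/s$ at the other, and the same bound holds. So $f\in\mathcal C(K',\epsilon)$ with $K'\lesssim M/s$. It follows that
$$f(x+h)+f(x-h)-2f(x)\ge-K'|h|^2-\epsilon|h|.$$
Averaging over $h$ proves the lower bound in (i).

Now parametrize a line meeting $B$ so that the chord lies in $(-s,s)$. On $(-2s,2s)$, the running essential supremum of $f'(a)+K'a$ is nondecreasing and within $\epsilon$ of $f'(a)+K'a$. It is $O(M)$, because $f'=0$ near both ends. Thus
$$f'=q+\tilde q,\qquad\sup|q|+\operatorname{Var}q\lesssim M,\qquad|\tilde q|\le\epsilon,\tag{6}$$
where $\operatorname{Var}$ is the total variation and both parts vanish outside $(-2s,2s)$.

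Put $w_h(x)=\big(|f(x+h)+f(x-h)-2f(x)|-2\epsilon|h|\big)_+$. By (6), $w_h\lesssim M|h|$, and its integral along a line parallel to $h$ is $O(M|h|^2)$. It vanishes on such lines if they miss $B$. So $\int w_h\,dx\lesssim Ms|h|^2$, and averaging over $h$ completes (i).

For (ii), Eq. (6) on lines parallel to $\mathbf e_j$ gives
$$\|\partial_jf(\cdot+h\mathbf e_j)-\partial_jf\|_2^2\lesssim Q(h):=M^2s\min(|h|,s)+\epsilon^2s^2 .$$
The same bound holds for $f_r$. The kernel $\partial_j\phi_r$ is odd in $x_j$ and has $L^1$ norm $O(1/r)$, so also $\|\partial_j^2f_r\|_2^2\lesssim Q(r)/r^2$. Therefore
$$[f_r]^2\lesssim\frac{Q(r)}r+\int_r^\infty\frac{Q(h)}{h^2}\,dh\lesssim M^2s\log\frac{2s}r+\frac{\epsilon^2s^2}r.\qquad∎$$

**Corollary 7.** *Let $\mu$ be a probability measure on $\overline B(0,2)$ and $\eta=\mu-\rho$. Let $\Psi\in\mathcal C(K,\epsilon)$ with $K+\epsilon+\operatorname{Lip}_{B(0,3)}\Psi\lesssim M$. For $0<r\le1/2$,*
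$$\eta(\Psi)\lesssim Mr^{3/2}+\epsilon r+\|\eta\|_E\big(M\sqrt{\log(1/r)}+\epsilon r^{-1/2}\big).$$

*Proof.* Apply Lemma 6 to $\Psi-\Psi(0)$, with $B=B(0,3)$ and $\chi=1$ on $\overline B(0,2)$. Then $\eta(\Psi)=\eta(f)$, and
$$\eta(f)=\mu(f-f_r)+\eta(f_r)+\rho(f_r-f).\tag{7}$$
Bound the middle term by (P1) and (ii), and the other two by (i). Splitting $\mathbb D$ at distance $r$ from the rim gives $\rho(w)\lesssim Mr\cdot r^{1/2}+r^{-1/2}\cdot Mr^2$. ∎

## B Upper bounds

### B.1 Proof of Theorem 1(a)

Let $\mu$ be the empirical measure of a centered pointwise optimal embedding, and let $\eta=\mu-\rho$. The proof has eight steps.

**Step 1: Optimality condition.** Define
$$\Phi(y)=2|y|^2-4U_\mu(y)+\tfrac{\pi^2}4=g(y)-4U_\eta(y),$$
$$F_i(y)=\frac4n\sum_j\varepsilon_{ij}|y-x_j|,\qquad G_i(y)=F_i(y)-F_i(x_i)-\frac4n|y-x_i| .$$
If $x_i$ is moved to $y$, then $2/n$ times the stress equals $\Phi(y)-G_i(y)-\frac2n|y-x_i|^2$ plus a constant. This is minimal at $y=x_i$, so
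$$\Phi(y)\ge\Phi(x_i)+G_i(y)\qquad\text{for all }y\text{ and }i.\tag{8}$$
The function $G_i$ is $\lambda_i$-Lipschitz, where
$$\lambda_i=4\Big(\frac1n\sum_j\varepsilon_{ij}^2\Big)^{1/2}+\frac4n,\qquad\lambda:=\Big(\frac1n\sum_i\lambda_i^2\Big)^{1/2}\le4\Delta+\frac4n .$$
Since $U_\mu$ is 1-Lipschitz, letting $y\to x_i$ in (8) along the segment from the origin gives
$$|x_i|\le1+\lambda_i/4.\tag{9}$$
Hence $\|\eta\|_E^2\le2\mu(U)\lesssim1+\Delta$, which proves the claim for $\Delta\ge1$.

From now on let $\Delta\le1$. Then $0<\mathcal E(\mu)\lesssim1$ by (9). Set $t=c\,\mathcal E(\mu)^{1/3}$, with an absolute $c$ so small that $t\le1/100$. Then
$$\|\eta\|_E^2\lesssim t^3\asymp\mathcal E(\mu)\le\mu(g)+4\|\eta\|_E^2=\eta(\Phi).\tag{10}$$
It suffices to prove
$$\eta(\Phi)\lesssim\lambda t^{5/4}+t/n.\tag{11}$$
Indeed, (10) and (11) give $t^3\lesssim\Delta t^{5/4}+t/n$, and so $t\lesssim\Delta^{4/7}+n^{-1/2}$.

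**Step 2: The potentials $F_i$ are nearly affine.** Let $d(x)=t+\big||x|-R\big|$. We claim that if $|x_i|\le R-t/2$, then there is $p_i\in\mathbb R^2$ such that, for $|h|\le1$,
$$G_i(x_i+h)\ge p_i\cdot h-C\lambda_i\big(t^{5/4}+t^{-1/12}d(x_i)^{-1/4}|h|^2\big)-\frac4n|h|.\tag{12}$$

Write $d=d(x_i)$ and $u=|h|$. For any vector $z$, with $z/|z|:=0$ at $z=0$,
$$0\le|z+h|-|z|-\frac z{|z|}\cdot h\le2\min(u,u^2/|z|).$$
Take $p_i=\frac4n\sum_j\varepsilon_{ij}\frac{x_i-x_j}{|x_i-x_j|}$. By Cauchy–Schwarz,
$$|F_i(x_i+h)-F_i(x_i)-p_i\cdot h|\lesssim\lambda_i\omega,\qquad\omega^2:=\int\min\Big(u^2,\frac{u^4}{|x_i-y|^2}\Big)d\mu(y).$$

Every ball of radius $r$ has $\rho$-mass $O(r^{3/2})$, and $\rho\lesssim d^{-1/2}$ on $B(x_i,d/6)$. So $\rho(B(x_i,r))\lesssim r^2d^{-1/2}$ for all $r$. Testing $\eta$ against a bump then gives
$$\mu(B(x_i,r))\lesssim r^2d^{-1/2}+t^{3/2}r^{-1/2}.$$
We use this for $r\le1$, and the bound $\mu(B(x_i,r))\le1$ for larger $r$:
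$$\omega^2\lesssim u^2\sum_{j\ge0}4^{-j}\mu(B(x_i,2^ju))\lesssim u^4d^{-1/2}\log(2/u)+(tu)^{3/2}.$$
The square root of the first term is $O(t^{5/4})$ if $u\le t$, and $O(t^{-1/12}d^{-1/4}u^2)$ otherwise. The square root of the second is at most $t^{5/4}$ if $u\le t^{2/3}$, and at most $t^{-1/12}u^2$ otherwise. Since $d\le1$, this proves (12).

**Step 3: A Whitney-type cover.** Put $r=10^{-3}t$ and $s(x)=10^{-3}t^{0.49}d(x)^{0.51}$. The function $s$ is $10^{-3}$-Lipschitz, and $r\le s\le10^{-3}d$. The exponents are chosen so that, on $\overline B(0,1)$,
$$s\gtrsim\sqrt{td}\,\log(2s/r),\qquad t^{-1/6}d^{-1/2}s^3\le t^{5/4}.\tag{13}$$

Choose a maximal family of points $z_k\in\overline B(0,1)$, $k\ge1$, such that the balls $B(z_k,s(z_k)/5)$ are disjoint. Write $s_k=s(z_k)$, $d_k=d(z_k)$ and $B_k=B(z_k,s_k)$. The balls $\frac12B_k$ cover $\overline B(0,1)$. On $10B_k$, the functions $s$ and $d$ are within one percent of $s_k$ and $d_k$. Comparing areas shows that the balls $10B_k$ have bounded overlap.

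Take bumps $b_k\in C_c^\infty(B_k)$ equal to one on $\frac12B_k$, and let $\tilde\chi_k=b_k/\sum_lb_l$ on $B(0,1)$. Fix a cutoff $\vartheta\in C_c^\infty(B(0,1))$ equal to one on $B(0,0.9)$. Then $\chi_0=1-\vartheta$ and $\chi_k=\vartheta\tilde\chi_k$ form a partition of unity on $\mathbb R^2$. For $k\ge1$ and $j\le2$ we have $|\nabla^j\chi_k|\lesssim s_k^{-j}$.

Call $k\ge1$ *interior* if $|z_k|\le R-t$. In that case $10B_k\subset\mathbb D$, and $\rho\asymp d_k^{-1/2}$ on $10B_k$. For all other $k$, including $k=0$, the function $\chi_k$ is supported in $|x|\ge R-2t$. For interior $k$, define
$$m_k=s_k^2d_k^{-1/2},\qquad A_k^2=\frac1n\sum_{x_i\in10B_k}\lambda_i^2,\qquad e_k=\sup\{\eta(f):f\in C_c^\infty(10B_k),\ [f]\le1\}.$$
Summing over interior $k$, we have
$$\sum s_k^2\le\sum m_k\lesssim1,\qquad\sum s_k^2d_k^{-3/2}\lesssim t^{-1/2},\qquad\sum A_k^2\lesssim\lambda^2,\qquad\sum e_k^2\lesssim t^3.\tag{14}$$
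The first three bounds follow from bounded overlap. For the last, apply (P1) and (P3) to $\sum_ke_kf_k$, where $f_k$ nearly attains the supremum defining $e_k$.

**Step 4: Transport between the balls.** Let $T:\overline B(0,1)\to\overline{\mathbb D}$ be the identity on $\mathbb D$ and the reflection $T(x)=(2R-|x|)x/|x|$ outside. This map is 1-Lipschitz, is bi-Lipschitz on each side of the rim, and preserves $s$. Define probability measures $\rho_k$ as follows:

- $\rho_0$ is uniform on $\mathbb D$;
- for interior $k$, $\rho_k=\chi_k\rho/\rho(\chi_k)$;
- for the other $k\ge1$, $\rho_k$ is uniform on $B(Tz_k,s_k)\cap\mathbb D$.

For $k\ge1$, the density of $\rho_k$ is $O(s_k^{-2})$. For all non-interior $k\ge0$,
$$|x-y|\lesssim d(x)\qquad(x\in\operatorname{supp}\chi_k,\ y\in\operatorname{supp}\rho_k).\tag{15}$$
We claim that $\nu=\sum_{k\ge0}\mu(\chi_k)\rho_k$ satisfies
$$W_2^2(\nu,\rho)\lesssim t^{5/2},\tag{16}$$
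where $W_2$ is the quadratic Wasserstein distance.

*Part A: A reference measure.* Let $\tilde\rho=\sum_{k\ge0}\rho(\chi_k)\rho_k$. It differs from $\rho=\sum_k\chi_k\rho$ only in the non-interior terms. So (15) and Lemma 4, applied to $\rho$, give $W_2^2(\tilde\rho,\rho)\lesssim t^{5/2}$.

Moreover, $\tilde\rho\gtrsim d^{-1/2}$ on $\mathbb D$. To see this, take $x\in\mathbb D$ and $k\ge1$ with $\chi_k(x)\gtrsim1$. If $k$ is interior, then $\tilde\rho(x)\gtrsim\rho(x)\gtrsim d(x)^{-1/2}$. Otherwise, $\chi_k\gtrsim1$ on $B(x,cs_k)$, so $\rho(\chi_k)\gtrsim s_k^2d_k^{-1/2}$. Also $|x-Tz_k|\le|x-z_k|<s_k$, so $\rho_k(x)\gtrsim s_k^{-2}$.

*Part B: Duality.* Theorem 1 of Peyre (2018), valid for any two positive measures, states that
$$W_2(\tilde\rho,\nu)\le2\sup\{|\nu(f)-\tilde\rho(f)|:f\in C^1,\ \tilde\rho(|\nabla f|^2)\le1\}.$$
Fix such an $f$ and subtract a constant so that $\rho_0(f)=0$. With $f_k=\rho_k(f)$ and $\bar f=\sum_{k\ge1}f_k\chi_k$, we have $\nu(f)-\tilde\rho(f)=\eta(\bar f)$. By (P1) and (10), it is enough to show $[\bar f]^2\lesssim t^{-1/2}$.

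*Part C: The seminorm of $\bar f$.* The convex sets $\Omega_l=B(Tz_l,4s_l)\cap\mathbb D$ have bounded overlap, and $s\asymp s_l$ on $\Omega_l$. If $B_k$ meets $B_l$, then $\rho_k$ and $\rho_l$ are concentrated on $\Omega_l$. The Poincaré inequality for convex sets then gives
$$|f_k-f_l|^2\lesssim\int_{\Omega_l}|\nabla f|^2dx .$$
Also $s_l^2f_l^2\lesssim\int_{\Omega_l}f^2dx$. Let $\gamma_l^2=\int_{\Omega_l}|\nabla f|^2dx$, and add $\int_{\Omega_l}f^2dx$ to it if $\vartheta$ is not constant on $B_l$. In the latter case $d_l\gtrsim1$, so $s_l\gtrsim t^{1/2}$.

On $B_l$ we have $\bar f=f_l\vartheta+\sum_{k\ge1}(f_k-f_l)\chi_k$, and hence $|\nabla\bar f|+s_l|\nabla^2\bar f|\lesssim\gamma_l/s_l$. Applying (P3) and (P2) to $\nabla\bar f=\sum_l\tilde\chi_l\nabla\bar f$ gives
$$[\bar f]^2\lesssim\sum_l\frac{\gamma_l^2}{s_l}\lesssim\int_{\mathbb D}\frac{|\nabla f|^2}s\,dx+t^{-1/2}\int_{\mathbb D}f^2dx\lesssim t^{-1/2}\tilde\rho(|\nabla f|^2).$$
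The last inequality uses (13), Part A and the Poincaré inequality on $\mathbb D$. This proves (16).

**Step 5: Localization.** Let $\beta=\lambda t^{-5/4}$, so that $\lambda^2/\beta=\beta t^{5/2}=\lambda t^{5/4}$. Define
$$\Theta(y)=\min_{y'}\big(\Phi(y')+\beta|y-y'|^2\big),\qquad v_i=\Phi(x_i)-\frac{\lambda_i^2}{4\beta}.$$
Since $G_i$ is $\lambda_i$-Lipschitz, (8) implies
$$v_i+G_i\le\Theta\le\Phi.\tag{17}$$
The definition of $\Theta$ also gives $\nu(\Theta)-\rho(\Phi)\le\beta W_2^2(\nu,\rho)$. Together with (16), this yields
$$\eta(\Phi)\le C\lambda t^{5/4}+\sum_{k\ge0}I_k,\qquad I_k:=\frac1n\sum_i\chi_k(x_i)\big(v_i-\rho_k(\Theta)\big).\tag{18}$$
Call $k$ *regular* if it is interior and
$$e_k\le c_0m_ks_k^{1/2},\qquad A_k^2\le\beta^2s_k^2m_k.\tag{19}$$
Here $c_0$ is a small absolute constant, fixed in Step 7.

**Step 6: Irregular balls.** By (17),
$$v_i-\Theta(y)\le\lambda_i|x_i-y|\le\lambda_i^2/\beta+\beta|x_i-y|^2 .$$
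Over all irregular $k$, the first summand contributes at most $\lambda^2/\beta$ to $\sum I_k$. Over non-interior $k$, the second contributes $O(\beta t^{5/2})$, by (15) and Lemma 4.

For an interior $k$, the second summand contributes at most $4\beta s_k^2\mu(\chi_k)$, and $\mu(\chi_k)\lesssim m_k+e_ks_k^{-1/2}$. If the first condition in (19) fails, then $\mu(\chi_k)\lesssim e_k^2/(m_ks_k)$. By (13),
$$\beta s_k^2\mu(\chi_k)\lesssim\beta e_k^2d_k^{1/2}/s_k\lesssim\beta t^{-1/2}e_k^2 .$$
If only the second condition fails, then $\beta s_k^2\mu(\chi_k)\lesssim\beta s_k^2m_k\le A_k^2/\beta$. Summing with (14),
$$\sum_{k\text{ irregular}}I_k\lesssim\lambda t^{5/4}.\tag{20}$$

**Step 7: Regular balls.** Fix a regular $k$, and drop the index from $B,z,s,d,m,A,e,\chi$. Put $M=A/\sqrt m$. By (19), $M\le\beta s$.

*Part A: Four anchor points.* We test $\eta$ against bumps of radius comparable to $s$. If $c_0$ is small enough, this shows that $\mu(2B)\lesssim m$, and that each of the four balls $B(z+4s(\pm1,\pm1),s)$ has $\mu$-mass at least $cm$. Each of these four balls therefore contains an embedded point $x_j$ with $\lambda_j\lesssim M$. In particular, $1/n\lesssim M$. The four *anchors* $x_j$ lie in $7B$, and their convex hull contains $2B$.

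*Part B: A nearly convex minorant.* For $|h|\le8s$, the AM–GM inequality and (13) give
$$C\lambda_it^{-1/12}d^{-1/4}|h|^2\le\frac Ms|h|^2+C't^{5/4}\frac{\lambda_i^2}M .$$
For $x_i\in B$, let $\tau_i=C''t^{5/4}(\lambda_i+\lambda_i^2/M)$ and
$$\psi_i(y)=v_i-\tau_i+p_i\cdot(y-x_i)-\frac Ms|y-x_i|^2-\frac4n|y-x_i| .$$
If $C''$ is large enough, (12) and (17) give $\psi_i\le\Theta$ on $7B$. Let $\theta=\inf_{7B}\Theta$, and let $\Psi$ be the maximum of the constant $\theta$ and the $\psi_i$ with $x_i\in B$. Then
$$\Psi\in\mathcal C(2M/s,16/n),\qquad\theta\le\Psi\le\Theta\text{ on }7B,\qquad\Psi(x_i)\ge v_i-\tau_i\text{ for }x_i\in B.\tag{21}$$

*Part C: The size of $\Psi$.* At an anchor $x_j$, Eq. (17) gives $v_j\le\theta+14s\lambda_j$. Using $\lambda_j\lesssim M\le\beta s$, we get
$$\Psi(x_j)\le\Phi(x_j)=v_j+\frac{\lambda_j^2}{4\beta}\le\theta+CMs .$$
On $7B$, each $\psi_i$ is within $CMs$ of an affine function. So this upper bound extends, with a larger $C$, to the convex hull of the anchors. Hence $0\le\Psi-\theta\lesssim Ms$ on $2B$. Applying (5) to chords of length comparable to $s$ gives $\operatorname{Lip}_B\Psi\lesssim M$.

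*Part D: The local estimate.* Let $f=\chi\cdot(\Psi-\rho_k(\Psi))$. Then $\rho(f)=0$ by the definition of $\rho_k$. By (21) and Cauchy–Schwarz,
$$I_k\le\frac1n\sum_{x_i\in B}\tau_i+\mu(f)\le Ct^{5/4}A\sqrt m+\eta(f).$$
By Part C, Lemma 6 applies to $f$ with $\epsilon=16/n$ and $r=10^{-3}t$. Both $f$ and $f_r$ are supported in $2B$, where $\rho\lesssim m/s^2$. The decomposition (7) and the definition of $e$ therefore give
$$\eta(f)\lesssim M\Big(\frac{mt^2}s+e\sqrt{s\log(2s/r)}\Big)+\frac1n\big(mt+es\,t^{-1/2}\big).$$
Substituting $M=A/\sqrt m$ and using the first bound in (13), we obtain
$$I_k\lesssim A_k\big(t^{5/4}\sqrt{m_k}+t^{3/2}s_kd_k^{-3/4}+t^{-1/4}e_k\big)+\frac1n\big(tm_k+t^{-1/2}e_ks_k\big).\tag{22}$$

**Step 8: Summation.** By (14), each of the three sequences multiplying $A_k$ in (22) has $\ell^2$ norm $O(t^{5/4})$. Also $\sum_ke_ks_k\lesssim t^{3/2}$. Cauchy–Schwarz gives
$$\sum_{k\text{ regular}}I_k\lesssim\lambda t^{5/4}+t/n .$$
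With (18) and (20), this proves (11) and hence Theorem 1(a). ∎

### B.2 Proof of Theorem 3(a)

We keep the notation of Step 1. By (9), $\mu$ is supported in $\overline B(0,2)$. Put $\psi_i=\Phi(x_i)+G_i-\delta\Phi$. Up to an additive constant,
$$\psi_i(y)=\frac4n\sum_j(\varepsilon_{ij}+\delta)|y-x_j|-2\delta|y|^2-\frac4n|y-x_i| .$$
The sum is convex and $8\delta$-Lipschitz. So $\Psi=\max_i\psi_i$ lies in $\mathcal C(4\delta,16/n)$, and its Lipschitz constant on $B(0,3)$ is $O(\delta+1/n)$.

By (8), $\Psi\le(1-\delta)\Phi$, with equality at every $x_i$. Hence $(1-\delta)\eta(\Phi)\le\eta(\Psi)$. Eq. (10) and Corollary 7, with $M=\delta+1/n$ and $r=t$, give
$$t^3\lesssim\delta\,t^{3/2}\sqrt{\log(1/t)}+t/n .$$
So either $t^3\lesssim n^{-3/2}$ or $t^3\lesssim\delta^2\log(1/t)$. In the second case, treating $t\le\delta$ and $t>\delta$ separately gives $t^3\lesssim\delta^2\log(1/\delta)$. ∎

## C Lower bounds

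### C.1 The cost of finitely many points

**Lemma 8.** *Every $n$-point empirical measure satisfies $\|\mu-\rho\|_E^2\gtrsim n^{-3/2}$.*

*Proof.* Place $2n$ disjoint balls of radius $cn^{-1/2}$ in $\mathbb D$. At least $n$ of them contain no point. The sum $f$ of bumps on these balls has $\mu(f)=0$ and $\rho(f)\gtrsim1$. By (P2) and (P3), $[f]^2\lesssim n^{3/2}$. Now apply (P1). ∎

### C.2 Data with two noise levels

The function $U$ is radial, convex and 1-Lipschitz. Since $g=0$ on $\mathbb D$, its profile satisfies $U'(r)=r$ for $r\le R$, and hence $R\le U'\le1$ for $r\ge R$.

**Lemma 9 (Comparison with a trial measure).** *Let $\nu$ be a probability measure on $\overline B(0,1)$, let $r_0\in(0,1)$, and let $0<a\le1/4$. Put*
$$H=(U-U(r_0))_+,\qquad p=\nu(|x|>r_0)+1/n .$$
*There is a Euclidean distance matrix with $0\le\varepsilon_{ij}\le2a$ and $\Delta\le2a\sqrt p$ such that every centered global minimizer lies in $\overline B(0,2)$ and satisfies*
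$$4a\,\mu(H)-\tfrac12\mathcal E(\mu)\ge4a\,\nu(H)-2\mathcal E(\nu)-C\big(a^2p^2+n^{-3/2}\big).\tag{23}$$

*Proof.* **Step 1: A competitor.** Cut $[-1,1]^2$ into $\lceil\sqrt n\rceil^2$ equal squares, ordered along a path of adjacent squares. Walk along the path collecting the mass of $\nu$ in $|x|>r_0$, and then walk back collecting the rest. Cut the collected mass into $n$ consecutive portions $\nu_i/n$ of mass $1/n$. The walk has $O(n)$ steps of length $O(n^{-1/2})$, so the diameters of the portions sum to $O(\sqrt n)$.

Draw $y_i\sim\nu_i$ independently, and let $\mu'$ be their empirical measure. Then $\mathbb E\mu'=\nu$ and
$$\mathbb E\,\mathcal E(\mu')-\mathcal E(\nu)=2\,\mathbb E\|\mu'-\nu\|_E^2=\frac2{n^2}\sum_i\iint|x-y|\,d\nu_i\,d\nu_i\lesssim n^{-3/2}.$$
The set $P=\{i:|y_i|>r_0\}$ has at most $pn$ elements almost surely. Fix such an outcome with
$$4a\,\mu'(H)-2\mathcal E(\mu')\ge4a\,\nu(H)-2\mathcal E(\nu)-Cn^{-3/2}.\tag{24}$$

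**Step 2: The data.** Take $n$ orthogonal vectors, with squared norm $(1+a)^2-\frac12$ for $i\in P$ and $\frac12$ otherwise. For $i\ne j$, their distances are $1+\varepsilon_{ij}$ with
$$\varepsilon_{ij}=a\big(\mathbf 1_P(i)+\mathbf 1_P(j)\big)-a'\mathbf 1_P(i)\mathbf 1_P(j),\qquad a'=1+2a-\sqrt{(1+2a)^2-2a^2}\in[0,a^2].$$
This gives the stated bounds on $\varepsilon_{ij}$ and $\Delta$. By (9), centered global minimizers lie in $\overline B(0,2)$.

**Step 3: Comparison.** Consider any configuration in $\overline B(0,2)$, with empirical measure $\mu$. Up to an additive constant, $2/n^2$ times its stress is
$$S[\mu]-\frac{4a}n\sum_{i\in P}U_\mu(x_i)+O(a^2p^2).$$
Let $|x|\le2$. A dyadic partition of unity around $x$ writes $|x-\cdot|$ on $\overline B(0,2)$ as a uniformly convergent sum of smooth functions with seminorms $O(2^{-j/2})$, $j\ge0$. So (P1) gives $|U_\mu(x)-U(x)|\lesssim\sqrt{\mathcal E(\mu)}$. Up to an additive constant, the rescaled stress is therefore
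$$S[\mu]-S^*-\frac{4a}n\sum_{i\in P}\big(U(x_i)-U(r_0)\big)+O\big(ap\sqrt{\mathcal E(\mu)}+a^2p^2\big).$$
We bound this using (3) and the AM–GM inequality. For a centered configuration, it is at least $\frac12\mathcal E(\mu)-4a\mu(H)-Ca^2p^2$. For the competitor, by the definition of $P$, it is at most $2\mathcal E(\mu')-4a\mu'(H)+Ca^2p^2$. Global minimality and (24) now give (23). ∎

### C.3 Proof of Theorem 1(b)

Let $t=c_1\Delta_0^{4/7}$, with a small absolute constant $c_1$. If $t^2\le1/n$, take $\varepsilon=0$ and apply Lemma 8. So assume $1/n<t^2$.

Let $\zeta$ be the uniform distribution on $B(0,4t)$. Take $\nu=\rho*\zeta$ and $r_0=R+t$. Then
$$\|\nu-\rho\|_E^2=2\nu(U)-(\nu*\zeta)(U)-\rho(U)=\tfrac14(\nu*\zeta)(g)-\tfrac12\nu(g),$$
because the quadratic and constant parts of $U=\frac12|x|^2+\frac{\pi^2}{16}-\frac14g$ cancel. The layer of width $O(t)$ along the rim has $\rho$-mass $O(t^{1/2})$. So (4) gives
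$$\mathcal E(\nu)=\tfrac12(\nu*\zeta)(g)\lesssim t^3,$$
and also $p\lesssim t^{1/2}$. The layer $R-t\le|x|<R$ has $\rho$-mass at least $ct^{1/2}$, and the convolution moves a fixed fraction of it beyond radius $R+2t$. Hence $\nu(H)\gtrsim t^{3/2}$.

Apply Lemma 9 with $a=Kt^{3/2}$. The right side of (23) is at least $(cK-C-CK^2t)t^3$, and $\Delta\le CKt^{7/4}$. Fix $K$ large and then $c_1$ small. Then $a\le1/4$, $\Delta\le\Delta_0$, and every centered global minimizer satisfies
$$\int\big(4aH-\tfrac12g\big)\,d\mu\ge t^3 .$$
The integrand is nonpositive for $|x|\le R+t$. By (4), it is also nonpositive for $R+K't\le|x|\le2$, where $K'$ depends only on $K$. In between it is $O(t^{5/2})$. Therefore
$$\mu(R+t\le|x|\le R+K't)\gtrsim t^{1/2}.$$
Test $\mu-\rho$ against a ring bump that equals one on this ring and vanishes on $\mathbb D$. Its seminorm is $O(1/t)$, so (P1) gives $\|\mu-\rho\|_E^2\gtrsim t^3\asymp\Delta_0^{12/7}$. Combining this with Lemma 8 completes the proof. ∎

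### C.4 Proof of Theorem 3(b)

Let $a=c_1\delta$ with a small absolute constant $c_1$. Let $r_0=1/2$ and $J=\lfloor\frac14\log_2(1/a)\rfloor$. Fix a nonnegative $b\in C_c^\infty(-1,1)$ with $b(0)=1$, and define
$$u_j(x)=b\big(2^j(|x|-\tfrac12)\big),\qquad\sigma=\operatorname{div}\nabla\sum_{j=3}^Ju_j .$$
The density $\sigma$ is supported in $\mathbb D$, has integral zero, and satisfies $|\sigma|\lesssim4^J\le a^{-1/2}$. By Cauchy–Schwarz in Fourier space,
$$\|\sigma\|_E^2\asymp\int|\xi|\Big|\sum_j\hat u_j\Big|^2d\xi\lesssim\sum_{j\le k}\|\nabla u_j\|_2\|u_k\|_2\lesssim\sum_{j\le k}2^{(j-k)/2}\lesssim J .$$
The function $H$ is convex, and its radial derivative jumps by $1/2$ across the circle $|x|=1/2$. Its Laplacian is thus a nonnegative measure dominating half the arc length on that circle. Integrating by parts gives $\sigma(H)\gtrsim J$.

For $0<\kappa\le1$ and small $c_1$, the measure $\nu=\rho+\kappa a\sigma$ is a probability measure on $\mathbb D$, and $\mathcal E(\nu)\lesssim\kappa^2a^2J$. Lemma 9 provides Euclidean data with $|\varepsilon_{ij}|\le\delta$. For every centered global minimizer, $\eta=\mu-\rho$ satisfies
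$$4a\,\eta(H)\ge(c\kappa-C\kappa^2)a^2J-C\big(a^2+n^{-3/2}\big).$$
Fix $\kappa$ small, and then fix $c_1$ and a further constant $c_2$ small.

If $n^{-3/2}\ge c_2a^2J$, Lemma 8 already proves the claim. Otherwise $\eta(H)\gtrsim aJ$. Corollary 7, with $\Psi=H$, $M=1$, $K=\epsilon=0$ and $r=a$, gives
$$aJ\lesssim a^{3/2}+\|\eta\|_E\sqrt J .$$
Hence $\|\eta\|_E^2\gtrsim a^2J\gtrsim\delta^2\log(1/\delta)$. Combining this with Lemma 8 completes the proof. ∎
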